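# A sharp detection boundary for changepoint tests based on the breaking of records

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many independent series are needed to detect, from record times, every abrupt change of a given size at a given threshold. There are $M$ series of length $T$ with a changepoint at $t_0\sim\tau T$, where $0<\tau<1$. The probability of not exceeding some threshold moves from $e^{-\lambda/t_0}$ to $e^{-r\lambda/t_0}$, where $r\ne1$ is fixed and $\lambda\to\infty$.

For thresholds in the tail, $\lambda=o(T)$, no test based on the upper record indicators has nontrivial worst-case power if $\log M\le(2J-\varepsilon)\lambda$. The constant $J$ is explicit in terms of elliptic functions. For $r<1$ it is $r\mathbf K(\tau)$, with $\mathbf K$ the complete elliptic integral of the first kind. The bound survives the addition of the lower records if $M=o(T^2)$. Conversely, the upper-record CUSUM tests of Castillo-Mateo (2022) are uniformly consistent if $\log M\ge(2J+\varepsilon)\lambda$ and $\log\log T=o(\lambda)$.

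For fixed thresholds, apart from one borderline case, we show that either a similar sharp boundary holds or some change leaves the law of the upper record indicators exactly unaltered.

## 1 Introduction

An upper record occurs when a series rises above all its earlier values, and a lower record when it falls below them. For independent and identically distributed (IID) continuous observations, the law of the record times does not depend on the underlying distribution (Arnold et al. 1998). This property is the basis of the trend tests of Foster and Stuart (1954) and Diersen and Trenkler (1996), and of the tools in Castillo-Mateo et al. (2023).

Castillo-Mateo (2022) brought records into the at most one changepoint problem. His cumulative sum (CUSUM) statistics pool the record indicators of $M$ independent subseries, such as different calendar days across years. They are meant to detect changes in the tails, and their power was studied by simulation. This leaves two questions. How far from the extreme end of the distribution can a change be seen? Could another function of the record times see further?

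Record probabilities under specific nonstationary models have been computed by Krug (2007) and Franke et al. (2010), among others. Minimax changepoint theory for many fully observed series is developed in Liu et al. (2021) and Xiang and Gao (2024). Our problem reduces to one about mixtures of exponentials. For such mixtures, Kim et al. (2018) proved exponential lower bounds on learning the components, and Brown and Grabovsky (2024) found the sharp exponent for extrapolating the Laplace transform. Polyanskiy and Wu (2019) use duality and complex analysis to obtain rates for functionals of other mixtures. We know of no earlier sharp minimax boundary for record-based changepoint tests.

This paper gives such a boundary, for an abrupt change at a time $t_0\sim\tau T$. Suppose that a high threshold is exceeded about $\lambda\to\infty$ times before the change, and that its exceedance probability is then multiplied by about $r$. With the full data and a known threshold, one series suffices to detect this. With upper record times, the worst case needs $e^{(2J+o(1))\lambda}$ series. If $\log\log T=o(\lambda)$, the existing CUSUM statistics need no more. Their exponent therefore cannot be improved by other weights, by nonlinear statistics or by knowledge of $t_0$.

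The proofs combine several classical tools: rational interpolation and Müntz–Legendre functions (Walsh 1935; Borwein and Erdélyi 1995), equilibrium measures of condensers (Saff and Totik 1997), and their constrained version on a grid (Rakhmanov 1996). The critical level $\tau^2$ in Section 3 is the one familiar from the incomplete polynomials of Lorentz (1977).

Section 2 states the two main theorems, Section 3 evaluates the boundary, and Section 4 discusses its scope. The longer proofs are in the appendices.

## 2 Detection limits based on theory of records

Write $k=t_0$. Let $X_{tm}$, for $1\le t\le T$ and $1\le m\le M$, be independent, with continuous distribution function $F$ for $t\le k$ and $G$ for $t>k$. Let $I_{tm}$ and $I^L_{tm}$ be the upper and lower record indicators of the $m$-th series, and put $p_t=\mathbb P(I_{tm}=1)$. Under $\mathcal H_0:F=G$, the $I_{tm}$ are independent and $p_t=1/t$. The alternative is
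$$
\mathcal H_1(\lambda,r):\qquad F(x)=e^{-\lambda/k}\ \text{ and }\ G(x)=e^{-r\lambda/k}\quad\text{for some }x .
$$
Throughout, $r\in(0,\infty)\setminus\{1\}$ is fixed, and
$$
T\to\infty,\qquad k/T\to\tau\in(0,1),\qquad \lambda\to\infty,\qquad \lambda/k\to\kappa\in[0,\infty). \tag{2.1}
$$
If $\kappa=0$, then $\lambda\sim k(1-F(x))$ and $r$ is asymptotically the ratio of the exceedance probabilities. The case $\kappa>0$ includes fixed values of $F(x)$ and $G(x)$.

For a single series, define
$$
Z=-k\log G\big(\max_{t\le k}X_t\big)\in[0,\infty].
$$
Under $\mathcal H_0$ it is standard exponential. Under $\mathcal H_1(\lambda,r)$,
$$
\mathbb P(Z>r\lambda)\le e^{-\lambda}\le \mathbb P(Z\ge r\lambda). \tag{2.2}
$$
The next lemma expresses the law of the records through $Z$. Square brackets denote divided differences.

**Lemma 2.1.**

(a) *For $t>k$, $\;kp_t=\int_0^\infty \mathbb P(Z>z)\,e^{-(t/k-1)z}\,dz$.*

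(b) *The indicators $I_1,\dots,I_k$ have their null law and are independent of $I_{k+1},\dots,I_T$.*

(c) *Suppose that $Z<\infty$ almost surely, and let $q(s)=\mathbb Ee^{-(s-1)Z}$. The probability that the upper records after time $k$ occur exactly at $j_1<\dots<j_l$ is $(-1/k)^l\,q[s_0,\dots,s_l]$, where $s_i=(j_{i+1}-1)/k$ for $i<l$ and $s_l=T/k$.*

*Proof.* The ranks of the first $k$ observations are independent of their order statistics, which gives (b). The map $-k\log G$ turns upper records into lower records, and the later observations into IID exponential variables with mean $k$. Conditioning on the $t$-th of these gives (a).

Given $Z=z$, the probability in (c) is
$$
k^{-l}\int_{z>z_1>\dots>z_l>0}\exp\Big\{-(s_0-1)z-\sum_{i=1}^l(s_i-s_{i-1})z_i\Big\}\,dz_1\cdots dz_l .
$$
With $z_0=z$ and $z_{l+1}=0$, the exponent is $-\sum_{i=0}^l(s_i-1)(z_i-z_{i+1})$. By the Hermite–Genocchi formula, the integral is $(-1)^l$ times the divided difference of $s\mapsto e^{-(s-1)z}$. ∎

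### 2.1 The detection constant

Let
$$
\Delta=[1,1/\tau],\qquad D(y)=(y^2-1)(1-\tau^2y^2),\qquad \bar\gamma=\frac{1-\tau^2}{\kappa\tau}.
$$
For finite $\gamma\in(0,\bar\gamma]$, define a density on $\Delta$ and its potential by
$$
\rho_\gamma(y)=\frac{2}{\pi\kappa}\arcsin\min\Big\{1,\frac{\kappa\gamma}{2\sqrt{D(y)}}\Big\},\qquad
v_\gamma(s)=\int_\Delta\log\Big|\frac{y+s}{y-s}\Big|\,\rho_\gamma(y)\,dy .
$$
At $\kappa=0$ these formulas are read as limits, so that $\bar\gamma=\infty$ and $\rho_\gamma=\gamma/(\pi\sqrt D)$. Let $A(\gamma)$ be the maximum of $v_\gamma$ on $\Delta$. Lemma A.1 shows that
$$
v_\gamma'(s)=\frac2\kappa\operatorname{arsinh}\frac{\kappa\gamma}{2\sqrt{(1-s^2)(1-\tau^2s^2)}},\qquad 0\le s<1. \tag{2.3}
$$
In particular, $v_\gamma$ is convex on $[0,1]$, with $v_\gamma(0)=0$.

We call $\gamma$ *feasible* if
$$
v_\gamma(s)<rs-(r-1)_+\quad\text{for some }s\in(0,1]. \tag{2.4}
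$$
Small values of $\gamma$ are feasible, as $s=1$ shows. By convexity, every feasible $\gamma$ satisfies $v_\gamma'(0)<\min(1,r)$. Hence
$$
\gamma^*=\sup\{\gamma:\gamma\text{ is feasible}\},\qquad J=A(\gamma^*)
$$
are positive and finite. They depend only on $\tau$, $r$ and $\kappa$.

### 2.2 A lower bound for all tests

**Theorem 2.1.** *Assume (2.1).*

(i) *If $\limsup\lambda^{-1}\log M<2J$, there are pairs $(F,G)\in\mathcal H_1(\lambda,r)$ for which the total variation distance between the law of the array $(I_{tm})$ and its null law tends to $0$.*

(ii) *If $\kappa>0$ and $\bar\gamma$ is feasible, then for all large $T$ there is a pair in $\mathcal H_1(\lambda,r)$ for which these laws are equal for every $M$.*

(iii) *If $\kappa=0$ and $M=o(T^2)$, then (i) also holds for the joint array $(I_{tm},I^L_{tm})$.*

At these pairs, the power of any test based on the indicators exceeds its size by at most $o(1)$, even if the test knows $k$, $F$ and $G$. Part (iii) covers the statistics built from $I_t-I_t^L$ and $I_t+I_t^L$.

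The construction, given in Appendix B, first makes the required change at the threshold. It then cancels the effect on the records by an exponentially small modification above the threshold.

### 2.3 Tests with CUSUM-type statistics

The upper-record statistics of Castillo-Mateo (2022) are
$$
K_T=\max_{t\le T}|S_{Tt}-\nu_{Tt}S_{TT}|,\qquad
S_{Tt}=\frac{\sqrt M}{\sigma_T}\sum_{j\le t}\omega_j\Big(\frac1M\sum_{m=1}^MI_{jm}-\frac1j\Big),
$$
where $\sigma_t^2=\sum_{j\le t}\omega_j^2(j-1)/j^2$ and $\nu_{Tt}=\sigma_t^2/\sigma_T^2$. The weights are $\omega_t=1$, $\omega_t=t-1$, or $\omega_t=t/\sqrt{t-1}$ with $\omega_1=0$. Kolmogorov's inequality gives $\mathbb P(K_T>C)\le4/C^2$ under $\mathcal H_0$, so the critical values at a fixed level are bounded.

**Theorem 2.2.** *Assume (2.1), $\log\log T=o(\lambda)$ and $\gamma^*<\bar\gamma$. If $\liminf\lambda^{-1}\log M>2J$, then for each of the three weights and every $C$,*
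$$
\inf_{(F,G)\in\mathcal H_1(\lambda,r)}\mathbb P(K_T>C)\longrightarrow1 .
$$

The proof is in Appendix C. The condition $\gamma^*<\bar\gamma$ always holds when $\kappa=0$. The statistics use none of $k$, $x$, $\lambda$ and $r$, so one test attains the boundary for all these parameters at once.

## 3 Application to tail and fixed thresholds

Let $\mathbf K=\mathbf K(\tau)$ be the complete elliptic integral of the first kind, and $\operatorname{sn}$ the Jacobi sine, both with modulus $\tau$. If $\kappa=0$, then (2.3) gives $v_\gamma(\operatorname{sn}u)=\gamma u$ for $0\le u\le\mathbf K$. Also $A(\gamma)=v_\gamma(1)=\gamma\mathbf K$ by Lemma A.1. Substitution in (2.4) gives the constant.

**Corollary 3.1.** *For $\kappa=0$, Theorems 2.1 and 2.2 hold with*
$$
J=r\,\mathbf K\quad(r<1),\qquad\qquad J=\mathbf K\max_{0<u\le\mathbf K}\frac{r\operatorname{sn}u-(r-1)}{u}\quad(r>1).
$$

For example, at $\tau=1/2$ we have $2J\approx3.37\,r$ for $r<1$, and $2J\approx2.31$ for $r=2$.

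For $r<1$, since $r\lambda\sim t_0(1-G(x))$, the boundary is
$$
1-G(x)\sim\frac{\log M}{2\,t_0\,\mathbf K(\tau)} .
$$
This is the fraction of the distribution within which upper record times reveal every such change. It grows only logarithmically with the number of series.

For fixed thresholds and $r<1$, convexity shows that $\gamma$ is feasible exactly when $v_\gamma'(0)<r$. By (2.3), $v'_{\bar\gamma}(0)=\kappa^{-1}\log(1/\tau^2)$. This gives a dichotomy.

**Corollary 3.2.** *Fix $0<F(x)<G(x)<1$, so that $\kappa=-\log F(x)$ and $\lambda=\kappa t_0$, and let $t_0/T\to\tau\in(0,1)$.*

1. *If $G(x)>\tau^2$, the boundary for upper records is $\log M\sim2A(\gamma^*)\lambda$, where $\gamma^*=(1-G(x))/(\kappa\sqrt{G(x)})$.*
2. *If $G(x)<\tau^2$, then for all large $T$ some pair with these values of $F(x)$ and $G(x)$ gives the upper record indicators exactly their null law.*

For instance, when $\tau=0.95$ and $T$ is large, a change from $F(x)=0.1$ to $G(x)=0.9$ can leave no trace in the upper record times.

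## 4 Discussion, conclusions and future work

Against the alternatives $\mathcal H_1(\lambda,r)$, and under the conditions of Theorem 2.2, the upper-record CUSUM tests are optimal on the scale of $\log M$. No other use of the same indicators can lower their worst-case requirement on $M$ by a factor $e^{\varepsilon\lambda}$.

The results are asymptotic and concern the worst case. The least favorable pairs depend on $T$, and structured alternatives such as location shifts may be much easier. Factors $e^{o(\lambda)}$ in $M$ are not resolved, so the theorems do not rank the three weights.

Two cases remain open here. If $\gamma^*=\bar\gamma$ but $\bar\gamma$ is not feasible, only the lower bound is proved. The boundary for upper and lower records together is not determined when $\kappa>0$ or when $M$ is not $o(T^2)$.

## Appendix A: Potentials and Blaschke products

Put $\Delta_\gamma=\{y\in\Delta:D(y)>\kappa^2\gamma^2/4\}$. As $\gamma$ increases to $\bar\gamma$ with $\kappa>0$, these intervals shrink to the point $y_*$ where $D$ is largest. For $\kappa=0$ they all equal the interior of $\Delta$.

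**Lemma A.1.** *The potential $v_\gamma$ is continuous on $\mathbb C$, vanishes at infinity and satisfies (2.3). On the right half-plane it is at most $A(\gamma)$, with equality on the closure of $\Delta_\gamma$. The function $A$ is continuous and increasing. Finally, $\kappa\rho_\gamma\le1$, with equality on $\Delta\setminus\Delta_\gamma$ when $\kappa>0$.*

*Proof.* Continuity follows from $\rho_\gamma\in L^{3/2}$. The decay at infinity and the last assertion follow from the definitions. We have
$$
\rho_\gamma=\int_0^\gamma\tilde\rho_u\,du,\qquad \tilde\rho_u=\pi^{-1}(D-\kappa^2u^2/4)^{-1/2}\,\mathbf 1_{\Delta_u}.
$$
Write $\Delta_u=(\alpha,\beta)$, so that $D(y)-\kappa^2u^2/4=\tau^2(y^2-\alpha^2)(\beta^2-y^2)$. Changing to the variable $y^2$ gives the Stieltjes transform of an arcsine law:
$$
\int\frac{2y}{y^2-s^2}\,\tilde\rho_u(y)\,dy=\big(\kappa^2u^2/4-D(s)\big)^{-1/2}.
$$
Integration in $u$ gives (2.3).

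The left side is the derivative of an analytic function whose real part is the potential $\tilde v_u$ of $\tilde\rho_u$. The right side has imaginary boundary values on $\Delta_u$, so $\tilde v_u$ is constant there. Moreover, $\tilde v_u$ is continuous, vanishes on the imaginary axis and at infinity, and is harmonic in the right half-plane off $[\alpha,\beta]$. That constant is therefore its maximum.

The intervals are nested, so $v_\gamma=\int_0^\gamma\tilde v_u\,du$ is maximal on $\Delta_\gamma$, and $A(\gamma)=\int_0^\gamma\tilde v_u(y_*)\,du$. ∎

**Lemma A.2.** *Let $\Delta'\subset\Delta$ be a compact interval, let $v$ be the potential of $\rho=\rho_\gamma\mathbf 1_{\Delta'}$, and let $b\in\{1,2\}$. There are sets $\mathcal T$ of multiples of $b$ in $k\Delta'\cap[k,T]$ such that*
$$
\lambda^{-1}\sum_{t\in\mathcal T}\delta_{t/k}\to b^{-1}\rho(y)\,dy\quad\text{weakly}.
$$
*Write $y_1<y_2<\cdots$ for the points of $\mathcal T/k$, and put $\Pi(s)=\prod_j(y_j-s)/(y_j+s)$. Then*
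$$
\lambda^{-1}\log|\Pi(s)|\to-v(s)/b \tag{A.1}
$$
*uniformly on compact sets disjoint from $\Delta'\cup-\Delta'$. If $\kappa>0$, then also*
$$
\max_{k\le t\le T}\Big|\lambda^{-1}\sum_{j\in\mathcal T\setminus\{t\}}\log\frac{j+t}{|j-t|}-\frac{v(t/k)}{b}\Big|\to0 . \tag{A.2}
$$
*If $\Delta'=\Delta$, these limits persist when $o(\lambda)$ integers of $[k,T]$ are added to $\mathcal T$.*

*Proof.* An interval of fixed length $\ell$ contains about $k\ell/b$ available points, and $\kappa\rho\le1$. We can therefore match the masses on any fixed partition up to $o(1)$, and then refine the partition slowly. Weak convergence gives (A.1).

For (A.2), replace $|j-t|$ by $\max(|j-t|,\varepsilon k)$. The resulting kernels are equicontinuous, so weak convergence applies uniformly in $t$. The sum changes by at most
$$
\frac2\lambda\sum_{1\le i\le\varepsilon k}\log\frac{\varepsilon k}{i}=O(\varepsilon).
$$
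The limiting integral also changes by $O(\varepsilon)$, because $\rho$ is bounded. ∎

For $0<\zeta<1$, each factor $|(y+s)/(y-s)|$ on the line $\operatorname{Re}s=\zeta$ is largest at $s=\zeta$. The same is thus true of $v$ and of $1/|\Pi|$.

## Appendix B: Proof of Theorem 2.1

Fix a feasible $\gamma$, and write $v=v_\gamma$ and $A=A(\gamma)$. By continuity, (2.4) holds at some $s=\zeta\in(0,1)$. Choose $\zeta'\in(0,1)$ and $c>0$ so small that
$$
v(\zeta)+v(\zeta')-r\zeta<-(r-1)_+-c . \tag{B.1}
$$
Apply Lemma A.2 with $\Delta'=\Delta$ and $b=1$. Add the point $k$ to $\mathcal T$. If $\kappa>0$, also add every $t\in[k,T]$ with $t/k\notin\Delta_\gamma$. Since $\kappa\rho_\gamma=1$ on $\Delta\setminus\Delta_\gamma$, only $o(\lambda)$ points are added.

**Step 1: a small projection.** Let $\Gamma_\zeta$ be the positively oriented boundary of $\{\operatorname{Re}w>\zeta,\ |w|<R\}$. Take $R>1+1/\tau$ so large that $v\le v(\zeta)$ on $\Gamma_\zeta$. Define $\Gamma_{\zeta'}$ in the same way, with its own radius.

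Let $f$ be a bounded real function on $[0,\infty)$ that vanishes on $[0,r\lambda]$. Write $\|f\|$ for its supremum norm and $\hat f$ for its Laplace transform. The rational function
$$
\Pi(s)\sum_j\frac{\hat f(y_j)}{\Pi'(y_j)(s-y_j)}
$$
vanishes at infinity and has at most simple poles, located at the points $-y_j$. It is therefore the Laplace transform of a real linear combination $\mathcal Pf$ of the functions $e^{-y_jz}$. Put
$$
\mathcal I(s)=\frac1{2\pi i}\oint_{\Gamma_\zeta}\frac{\hat f(w)}{\Pi(w)(w-s)}\,dw .
$$
The residue theorem gives
$$
\widehat{\mathcal Pf}=-\Pi\,\mathcal I\ \text{ outside }\Gamma_\zeta,\qquad \hat f-\widehat{\mathcal Pf}=\Pi\,\mathcal I\ \text{ inside }\Gamma_\zeta . \tag{B.2}
$$
On $\Gamma_\zeta$ we have $|\hat f|\le\|f\|e^{-r\lambda\zeta}/\zeta$. By (A.1), at any fixed positive distance from $\Gamma_\zeta$,
$$
|\mathcal I(s)|\le\|f\|\,e^{\lambda(v(\zeta)-r\zeta+o(1))}. \tag{B.3}
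$$
Now invert the Laplace transform of $\mathcal Pf$ along the reflected contour $-\Gamma_{\zeta'}$. There $|e^{sz}|\le1$ and $|\Pi(s)|\le e^{\lambda(v(\zeta')+o(1))}$. By (B.1)–(B.3), for large $T$ and all such $f$,
$$
\|\mathcal Pf\|\le e^{-((r-1)_++c)\lambda}\|f\| . \tag{B.4}
$$

**Step 2: the alternative.** Define
$$
f_0=-\mathbf 1_{(r\lambda,\lambda)}\quad(r<1),\qquad\quad f_0=\frac{e^{(r-1)\lambda}-1}{1-e^{-1}}\,\mathbf 1_{(r\lambda,r\lambda+1)}\quad(r>1).
$$
In both cases $f_0\ge-1$ and $\int f_0e^{-z}dz=e^{-\lambda}-e^{-r\lambda}$. By (B.4), a Neumann series solves
$$
f-\mathbf 1_{(r\lambda,\infty)}\mathcal Pf=f_0,\qquad\text{with }\ \|f\|\le2\|f_0\|\le4e^{(r-1)_+\lambda}.
$$
Put $h=f-\mathcal Pf$. Then $h=f_0$ on $(r\lambda,\infty)$, and $|h|\le4e^{-c\lambda}$ on $[0,r\lambda]$. By (B.1)–(B.3), for large $T$,
$$
|\hat h|\le|\Pi|\quad\text{on a fixed complex neighborhood of }\Delta. \tag{B.5}
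$$
In particular $\hat h(1)=0$, because $k\in\mathcal T$. Hence $(1+h(z))e^{-z}$ is a probability density. Its survival function $S$ satisfies $S(r\lambda)=e^{-\lambda}$.

On $(0,1]$, take
$$
G(u)=u,\qquad F(u)=S(-k\log u)^{1/k}.
$$
These are continuous distribution functions, and the pair belongs to $\mathcal H_1(\lambda,r)$ with $x=e^{-r\lambda/k}$. The variable $Z$ has survival function $S$, so $q(s)=1/s+\hat h(s)$.

**Step 3: the likelihood ratio.** By Lemma 2.1, the likelihood ratio $\Lambda$ of the upper indicators of one series satisfies
$$
\Lambda-1=(-1)^l\,s_0\cdots s_l\;\hat h[s_0,\dots,s_l]. \tag{B.6}
$$
If $\gamma=\bar\gamma$, then $\mathcal T=\{k,\dots,T\}$, and $\hat h$ vanishes at every node by (B.5). Thus $\Lambda=1$, which proves (ii).

Write $\mathbb E_0$ for expectation under $\mathcal H_0$. We claim that in general
$$
\mathbb E_0(\Lambda-1)^2\le e^{-2\lambda(A-o(1))}. \tag{B.7}
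$$

Suppose that $\kappa=0$, so that $v=A$ on $\Delta$. Given $\varepsilon>0$, choose a small $\eta>0$ such that $v\ge A-\varepsilon$ within distance $2\eta$ of $\Delta$. By (A.1) on the boundary of this neighborhood, the maximum principle and (B.5), we have $|\hat h|\le e^{-\lambda(A-2\varepsilon)}$ throughout it. The Hermite–Genocchi formula and Cauchy's estimate give
$$
|\Lambda-1|\le(T/k)^{l+1}\eta^{-l}e^{-\lambda(A-2\varepsilon)} .
$$
For every fixed $C>0$, we have $\mathbb E_0C^l\le\exp(C\sum_{k<t\le T}1/t)=O(1)$. This proves (B.7).

Suppose that $\kappa>0$. Every grid point $t/k$ is either a zero of $\Pi$ or a point of $\Delta_\gamma$. Hence (A.2) and (B.5) give
$$
\epsilon_T:=\max_{k\le t\le T}|\hat h(t/k)|\le e^{-\lambda(A-o(1))}.
$$
Let $\mathcal J=\{ks_0,\dots,ks_l\}$. The Lagrange form of the divided difference in (B.6) gives
$$
|\Lambda-1|\le\frac Tk\,\epsilon_T\sum_{t=k}^TY_t,\qquad Y_t=\prod_{j\in\mathcal J\setminus\{t\}}\frac T{|j-t|}.
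$$
Under $\mathcal H_0$, the integers $j\in[k,T-1]$ belong to $\mathcal J$ independently, each with probability at most $1/k$. Therefore
$$
\mathbb E_0Y_t^2\le T^2\prod_{i\ge1}\Big(1+\frac{T^2}{ki^2}\Big)^2\le T^2e^{2\pi T/\sqrt k}=e^{o(\lambda)},
$$
which again proves (B.7).

The chi-squared divergence for $M$ series is $(1+\mathbb E_0(\Lambda-1)^2)^M-1$. It tends to $0$ if $\limsup\lambda^{-1}\log M<2A(\gamma)$. Taking $\gamma$ close enough to $\gamma^*$ proves (i).

**Step 4: lower records.** Let $\kappa=0$. Consider one series, under either the constructed pair or the uniform null. In both cases $\mathbb EZ^2=O(1)$. Also $F(u)=u$ on $[0,3/4]$ for large $T$, because $h$ vanishes beyond $\max(1,r)\lambda+1$. Put
$$
V=\max_{t\le k}X_t,\qquad U=F\big(\min_{t\le k}X_t\big)/F(V).
$$
Then $U$ has the $\mathrm{Beta}(1,k-1)$ law. It is independent of $V$, the first $k$ ranks and the later observations. The event $\mathcal E=\{V\ge3/4,\ U\le1/2\}$ fails with exponentially small probability. On $\mathcal E$, the minimum at time $k$ equals $UF(V)$.

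Condition on $U$, $V$, the first $k$ ranks, and the times and values of the later upper records. The remaining $X_t$ with $t>k$ are then independent and uniform on $(0,V_t)$, where $V_t\in[V,1]$ is the current maximum. On $\mathcal E$, each falls below the minimum at time $k$ with probability $U\theta_t$, where
$$
\theta_t=F(V)/V_t,\qquad |1-\theta_t|\le\tfrac43\max\{1-V,\,1-F(V)\}.
$$
The observations that do so are conditionally IID. Given their times, the lower records are thus produced by a randomization that does not involve $F$.

Define a modified experiment in which these Bernoulli variables always have parameter $U$. In it, the conditional law of the lower indicators given the upper ones is the same under both hypotheses. The two modified experiments are therefore at the same total variation distance as the two upper arrays, and this distance tends to $0$.

It remains to compare each experiment with its modification. On $\mathcal E$, the Kullback–Leibler divergence of $\mathrm{Bernoulli}(U\theta_t)$ from $\mathrm{Bernoulli}(U)$ is at most $2U(1-\theta_t)^2$. We have
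$$
\mathbb EU=1/k,\qquad 1-V\le Z/k,\qquad \mathbb E(1-F(V))^2\le2/k^2 .
$$
So the sum of these divergences over $t$ has expectation $O(T^{-2})$ on $\mathcal E$. By Pinsker's and Jensen's inequalities, the modification moves the law of the $M$ series by at most $M\,\mathbb P(\mathcal E^c)+O(\sqrt M/T)$ in total variation. This tends to $0$, which proves (iii). ∎

## Appendix C: Proof of Theorem 2.2

**Step 1: reduction to the record probabilities.** Put $\mu_t=\sum_{j\le t}\omega_j(p_j-1/j)$. We will show that, for every $a>J$ and all large $T$,
$$
\max_{t\le T}|\mu_t|>\omega_ke^{-a\lambda}\quad\text{for every pair in }\mathcal H_1(\lambda,r). \tag{C.1}
$$

This implies the theorem. Each of the three weights is nondecreasing and satisfies
$$
\omega_T\asymp\omega_k,\qquad \nu_{Tk}\asymp1,\qquad \omega_k\lesssim\sigma_T\lesssim\omega_k\sqrt{\log T}.
$$
Since $\mu_k=0$, we have $\max_t|\mu_t-\nu_{Tt}\mu_T|\gtrsim\max_t|\mu_t|$. So for some nonrandom $t$, the variable $S_{Tt}-\nu_{Tt}S_{TT}$ has absolute mean at least a constant times $\sqrt M e^{-a\lambda}/\sqrt{\log T}$.

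The number of records in a series is at most the sum of the numbers of records of its two IID segments, so its second moment is $O(\log^2T)$. The standard deviation of $S_{Tt}-\nu_{Tt}S_{TT}$ is therefore $O(\log T)$. Take $a$ close to $J$, use $\log\log T=o(\lambda)$, and apply Chebyshev's inequality.

Suppose now that (C.1) fails for some $a>J$ along a sequence of alternatives. Define
$$
\psi(z)=e^z\,\mathbb P(Z>z),\qquad H(s)=\int_0^\infty(\psi(z)-1)e^{-sz}\,dz\quad(\operatorname{Re}s>1).
$$
Then $|H(s)|\le1/(\operatorname{Re}s-1)$. By Lemma 2.1(a), $H(t/k)=k(p_t-1/t)$ for $t>k$.

**Step 2: a test function.** Since $\gamma^*<\bar\gamma$ and (2.4) is strict, $\gamma^*$ is not feasible. Thus $v_{\gamma^*}(s)\ge rs-(r-1)_+$ on $[0,1]$. Also $v'_{\gamma^*}(0)\le\min(1,r)$, with equality if $r<1$.

Take $\gamma$ slightly above $\gamma^*$, so that $A:=A(\gamma)<a$. Then take $\Delta'=[1+\delta,1/\tau-\delta]$, and let $v$ be the potential of $\rho=\rho_\gamma\mathbf 1_{\Delta'}$. It is smooth and strictly convex on $[0,1]$, and $v\le A$ on the right half-plane. As $\delta\to0$, we have $v\to v_\gamma$ uniformly on $[0,1]$ and $v'(0)\to v_\gamma'(0)$. We can therefore fix $\gamma$ and $\delta$ so that
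$$
r<v'(0)<1\qquad\text{if }r<1, \tag{C.2}
$$
$$
v'(0)<r\quad\text{and}\quad\min_{0\le s\le1}\{v(s)+r(1-s)\}>1\qquad\text{if }r>1. \tag{C.3}
$$

Apply Lemma A.2 with $b=2$. For a fixed integer $n\ge1$, put
$$
W(s)=\frac1{\Pi(s)\prod_{i\le n}(y_i+s)}=\sum_j\frac{\beta_j}{y_j-s},\qquad g(z)=\sum_j\beta_je^{-y_jz/2}.
$$
The partial fraction expansion is valid because the extra factors cancel zeros of $1/\Pi$. For $\operatorname{Re}s<1$ we have $W(s)=\frac12\int_0^\infty g(z)e^{sz/2}dz$. Plancherel's identity gives
$$
\int_0^\infty g^2e^{\zeta z}\,dz=\frac1\pi\int_{\mathbb R}|W(\zeta+i\xi)|^2\,d\xi,\qquad0\le\zeta<1. \tag{C.4}
$$
Since $|\Pi|=1$ on the imaginary axis, $\int g^2\le1$.

**Step 3: the test function sees no change.** Let $\varphi(z)=(k/\lambda)(1-e^{-z/k})$. We claim that
$$
\int_0^\infty\varphi^i\,g^2\,(\psi-1)\,dz\to0,\qquad i=0,1,2. \tag{C.5}
$$
The integral equals
$$
\sum_{j,j'}\beta_j\beta_{j'}H_i\Big(\frac{y_j+y_{j'}}2\Big),\qquad\text{where }H_0=H,\quad H_{i+1}(s)=\frac k\lambda\big(H_i(s)-H_i(s+1/k)\big).
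$$

Suppose that $\kappa>0$. The elements of $\mathcal T$ are even, so only values $H(t/k)$ with integers $k<t\le T$ occur. The failure of (C.1) bounds these by $2ke^{-a\lambda}$. By (A.2), $|\beta_j|\le e^{\lambda(A/2+o(1))}$. There are at most $T^2$ terms and $A<a$, so (C.5) follows.

Suppose that $\kappa=0$, and fix $a'\in(A,a)$. We first show that, for some $\eta>0$ and all large $T$,
$$
|H|\le e^{-a'\lambda}\quad\text{within distance }2\eta\text{ of }\Delta'. \tag{C.6}
$$
We use the following theorem of Coppersmith and Rivlin (1992). There are absolute constants $C_1,C_2$ such that a real polynomial of degree $d$, bounded by $1$ at $N+1>2d$ equally spaced points, is bounded by $C_1e^{C_2d^2/N}$ between the first and last of them.

Extend the formula for the weights to complex $t$, and put $\tilde H(s)=H(s)\,\omega_{ks}/\omega_k$. The ratio $\omega_{ks}/\omega_k$ is analytic on $\{\operatorname{Re}s>1\}$. On compact subsets its modulus is bounded above and away from zero, uniformly in $k$. Moreover,
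$$
k^{-1}\sum_{k<j\le t}\tilde H(j/k)=\mu_t/\omega_k .
$$

Fix $y\in\Delta'$. The function $\tilde H$ is uniformly bounded on $|s-y|\le\delta/2$. Its Taylor polynomial $p$ at $y$, of degree $d=\lceil a\lambda\rceil$, therefore has error $O(3^{-d})=O(e^{-a\lambda})$ on $|s-y|\le\delta/6$.

Let $\Sigma$ be the polynomial of degree at most $d+1$ that satisfies $k(\Sigma(s)-\Sigma(s-1/k))=p(s)$ and vanishes at the first grid point of $[y-\delta/6,y+\delta/6]$. The failure of (C.1) gives $\Sigma=O(e^{-a\lambda})$ at all grid points of that interval. Since $d^2/k=o(\lambda)$, the quoted theorem gives
$$
|\Sigma|\le e^{-\lambda(a-o(1))}\quad\text{on }[y-\delta/12,\,y+\delta/12].
$$
By Bernstein's inequality for the growth of polynomials off an interval, this bound increases by at most a factor $e^{36(d+1)\eta/\delta}$ on the disc $|s-y|\le3\eta$. Cauchy's estimate for $\Sigma'$ then bounds $p$, and hence $H$, on $|s-y|\le2\eta$. All the estimates are uniform in $y$, so a small $\eta$ gives (C.6).

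By (C.6) and Cauchy's estimate, $H_i=O(e^{-a'\lambda})$ for $i\le2$ on the closed $\eta$-neighborhood of $\Delta'$, which is convex. Integrating over its boundary, we can write the double sum as
$$
\frac1{(2\pi i)^2}\oint\!\oint W(s)W(w)\,H_i\Big(\frac{s+w}2\Big)\,ds\,dw .
$$
On that boundary $|W|\le e^{\lambda(A/2+o(1))}$ by (A.1). Since $A<a'$, this proves (C.5).

**Step 4: contradiction for $r<1$.** We make $g^2$ concentrate where $\psi$ is almost zero. Put
$$
c(\xi)=\int\frac{2y}{y^2+\xi^2}\,\rho(y)\,dy,\qquad c=c(0)=v'(0).
$$
By (C.2), $r<c<1$. Choose $c'\in(c,1)$ and $0<\varepsilon<e^{-\kappa}\min(c-r,c'-c)$, and define
$$
Q(z)=\varepsilon^2-\big(\varphi(z)-\varphi(c\lambda)\big)^2 .
$$
The function $\varphi$ is increasing, with $\varphi'\ge e^{-\lambda/k}/\lambda$ on $[0,\lambda]$. Hence $Q\le0$ outside $[r\lambda,c'\lambda]$ for large $T$. On that interval, (2.2) gives $\psi\le e^{-(1-c')\lambda}$. Therefore $\limsup\int Qg^2\psi\le0$. Since $Q$ is a quadratic in $\varphi$ with bounded coefficients, (C.5) gives
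$$
\limsup\int Qg^2\le0. \tag{C.7}
$$

On the other hand, $\varphi'\le1/\lambda$, so $Q(z)\ge\varepsilon^2-(z/\lambda-c)^2$. Plancherel's identity gives
$$
\int(z/\lambda-c)^2g^2\,dz=\frac1\pi\int\Big|\frac2\lambda\frac{W'}{W}(i\xi)-c\Big|^2|W(i\xi)|^2\,d\xi .
$$
Here
$$
\frac2\lambda\frac{W'}W(i\xi)=\frac2\lambda\sum_j\frac{2y_j}{y_j^2+\xi^2}+O(n/\lambda)\to c(\xi)
$$
boundedly. Also $|W(i\xi)|^2\le(1+\xi^2)^{-n}$, and $|W(i\xi)|^2\to((1+\delta)^2+\xi^2)^{-n}$ because $y_1,\dots,y_n\to1+\delta$. Dominated convergence yields
$$
\liminf\int Qg^2\ge\frac1\pi\int\frac{\varepsilon^2-(c(\xi)-c)^2}{((1+\delta)^2+\xi^2)^n}\,d\xi .
$$
The numerator is bounded, continuous and positive at $\xi=0$. The integral is thus positive for a sufficiently large fixed $n$, which contradicts (C.7).

**Step 5: contradiction for $r>1$.** Take $n=1$. By (C.4), (A.1) and the remark that ends Appendix A,
$$
\int g^2e^{\zeta z}\,dz=e^{\lambda(v(\zeta)+o(1))},\qquad 0<\zeta<1. \tag{C.8}
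$$
Fix $\zeta$ and $\varepsilon>0$. Markov's inequality, with (C.8) at values slightly above and below $\zeta$, shows that the probability density proportional to $g^2e^{\zeta z}$ gives mass tending to $1$ to the set $\{|z/\lambda-v'(\zeta)|\le\varepsilon\}$.

Let $\zeta^*$ minimize $v(s)+r(1-s)$ on $[0,1]$. By (C.3), $\zeta^*>0$, and $v'(\zeta)<r$ for $\zeta<\zeta^*$. Either $\zeta^*=1$ or $v'(\zeta^*)=r$. In both cases, as $\zeta\uparrow\zeta^*$,
$$
v(\zeta)+(1-\zeta)v'(\zeta)\to v(\zeta^*)+r(1-\zeta^*)>1 .
$$
We can thus choose $\zeta$ and $\varepsilon$ with
$$
v'(\zeta)+\varepsilon<r,\qquad \theta:=v(\zeta)+(1-\zeta)(v'(\zeta)-\varepsilon)>1 .
$$
By (2.2), $\psi(z)\ge e^{z-\lambda}$ for $z<r\lambda$. Restricting the integral to the set above gives
$$
\int g^2\psi\,dz\ge e^{\lambda(\theta-1-o(1))}\to\infty .
$$
But (C.5) gives $\int g^2\psi\le1+o(1)$. This contradiction proves (C.1), and with it the theorem. ∎

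## References

- Arnold BC, Balakrishnan N, Nagaraja HN (1998) *Records*. Wiley, New York.
- Borwein P, Erdélyi T (1995) *Polynomials and Polynomial Inequalities*. Springer, New York.
- Brown HJ, Grabovsky Y (2024) On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
- Castillo-Mateo J (2022) Distribution-free changepoint detection tests based on the breaking of records. *Environ Ecol Stat* 29:655–676. arXiv:2105.08186.
- Castillo-Mateo J, Cebrián AC, Asín J (2023) RecordTest: an R package to analyze non-stationarity in the extremes based on record-breaking events. *J Stat Softw* 106(5):1–28.
- Coppersmith D, Rivlin TJ (1992) The growth of polynomials bounded at equally spaced points. *SIAM J Math Anal* 23:970–983.
- Diersen J, Trenkler G (1996) Records tests for trend in location. *Statistics* 28:1–12.
- Foster FG, Stuart A (1954) Distribution-free tests in time-series based on the breaking of records. *J R Stat Soc B* 16:1–22.
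- Franke J, Wergen G, Krug J (2010) Records and sequences of records from random variables with a linear trend. arXiv:1008.1482.
- Kim Y, Koehler F, Moitra A, Mossel E, Ramnarayan G (2018) How many subpopulations is too many? Exponential lower bounds for inferring population histories. arXiv:1811.03177.
- Krug J (2007) Records in a changing world. arXiv:cond-mat/0702136.
- Liu H, Gao C, Samworth RJ (2021) Minimax rates in sparse, high-dimensional change point detection. *Ann Stat* 49:1081–1112.
- Lorentz GG (1977) Approximation by incomplete polynomials (problems and results). In: *Padé and Rational Approximation*. Academic Press, New York.
- Polyanskiy Y, Wu Y (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Rakhmanov EA (1996) Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb Math* 187:1213–1228.
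- Saff EB, Totik V (1997) *Logarithmic Potentials with External Fields*. Springer, Berlin.
- Walsh JL (1935) *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, New York.
- Xiang D, Gao C (2024) Sharp phase transitions in high-dimensional changepoint detection. arXiv:2403.11704.
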